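# Why does flat-start training with a label prior find the true alignment?

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-sum training with a label prior learns alignments from transcripts alone, starting from a uniform model. The evidence that this works is experimental, and the standard guarantee for the underlying Baum–Welch algorithm requires a start near the true parameters. We prove convergence from the flat start. The result covers transcripts of any length $N$ drawn from a bigram model, unknown label durations of order $D$, and noisy, asymmetric emission distributions that are sufficiently separated. For large $D$, training reaches a frame error of $O(\log D/D)$ within $\log N/(2\log D)+2$ iterations and keeps it. This iteration count is asymptotically sharp. For $N>D^2$ the theorem assumes a maximum label duration. For symmetric data we need neither this limit nor the separation, and we also prove convergence of gradient flow for a softmax layer.

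## 1. Introduction

Models trained with connectionist temporal classification (CTC; Graves et al., 2006) tend to emit each label in a short spike, so their alignments say little about where a label begins and ends. Zeyer, Schlüter and Ney (2021) proved that this happens on a one-label example. As a remedy they proposed dividing by a label prior, or using a generative model. On the same example, their plots and simulations show that both variants move from the uniform initialization to the time-accurate alignment.

Whether the remedy works on real-sized transcripts is a different question. It is the question of why the *flat start* of hidden Markov model (HMM) training works at all. Under the uniform model, a random alignment of $N$ labels is typically about $\sqrt N$ labels away from the true one. Almost all initial training targets are therefore wrong. Training could just as well amplify these errors, or the differences in frequency between labels.

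We prove that it amplifies the correct targets instead. Suppose that every label lasts between $D$ and $LD$ frames, with $L$ fixed and $D$ large. We obtain three results.

- **Convergence (Theorem 5.7).** If the labels are sufficiently separated, the frame error is $O(\log D/D)$ after $\log N/(2\log D)+2$ iterations and at all later ones. The required separation and the required $D$ do not depend on $N$. All emission probabilities are learned, and no symmetry is assumed.
- **Sharpness (Theorem 6.1).** Until nearly that many iterations have passed, at least half of the frames get the wrong label.
- **Gradient flow (Theorem 7.1).** For symmetric data, a softmax layer trained with the label prior becomes time-accurate for every label set and every noise level better than chance.

The mechanism is as follows. Keeping a fraction $\delta$ of the frames at their true transcript position costs only about $\delta^2N$ in alignment entropy, while the gain in score is linear in $\delta$. Even a very weak model therefore pulls the soft alignment towards the truth, and each iteration multiplies $\delta$ by at least $D$. The main work is to show that the errors in every entry of the model stay proportional to $\delta$, over an unbounded number of iterations.

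The results concern the HMM topology without blank and models that see one frame at a time. For $N>D^2$, Theorem 5.7 restricts alignments to at most $4LD$ frames per label. The constants are not optimized and do not give practical thresholds.

## 2. Related Work

Flat-start Baum–Welch training is a standard recipe (Young et al., 2006). Variants for neural networks were studied by Senior et al. (2014), Gosztolya et al. (2016), Zeyer et al. (2017) and Raissi et al. (2022). Label priors improve the timing of CTC models in experiments (Chen et al., 2023; Huang et al., 2024). The closest formal work is that of Zeyer et al. (2021). For the generative loss, they compute the direction of the first gradient step on their example.

Baum–Welch iterations do not decrease the likelihood (Baum et al., 1970). Yang, Balakrishnan and Wainwright (2017) prove convergence for ergodic HMMs from a ball around the true parameters. Arribas-Gil et al. (2006) study likelihood-based estimation from unaligned sequence pairs, but not the convergence of training. Global convergence of EM is known for balanced mixtures of two Gaussians (Xu et al., 2016; Daskalakis et al., 2017) and can fail with three components (Jin et al., 2016). We know of no earlier convergence proof for flat-start training on transcribed sequences.

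Hwa and Lässig (1996) described sequence alignment as the localization of a random path near a true path. The balance between a linear gain and a quadratic entropy cost is familiar from pinning models (Giacomin, 2007; Birkner and Sun, 2010). We also use the moment expansion of Khas'minskii (1959) and a contour argument in the manner of Peierls (1936). In our problem the scores are re-estimated from the alignment distribution at every step, and the analysis has to control this feedback.

## 3. Definition of Flat-Start Training

**Preliminaries 3.1.** Let $S$ be a finite label set and $X$ a finite feature set. Label $a$ has frequency $\pi_a>0$ and a true emission distribution $b^*_a$ on $X$. Fix integers $L\ge2$, $D\ge8$ and $N\ge1$. An utterance is generated as follows.

1. The transcript $y_1^N$ is a stationary Markov chain with marginal $\pi$ and $\pi_{a'}/L\le P(a'\mid a)\le L\pi_{a'}$.
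2. The durations $d_1,\dots,d_N$ are i.i.d. with any distribution on $\{D,\dots,LD\}$, independently of $y$. Put $\tau_j=d_1+\dots+d_j$ and $T=\tau_N$. The *true alignment* is $\sigma^*_t=j$ on *segment* $j$, that is, for $\tau_{j-1}<t\le\tau_j$.
3. Given these, the features are independent, with $x_t\sim b^*_{y_{\sigma^*_t}}$.

Training sees only $x_1^T$ and $y_1^N$. Put $\bar b=\sum_a\pi_ab^*_a$, which we may assume positive, and $r_a=b_a^*/\bar b$. We write $\mathbb E_a$ and $\bar{\mathbb E}$ for expectations over one feature with distribution $b^*_a$ and $\bar b$. Until Section 7, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $L$.

**Definition 3.2 (Topology).** An alignment $\sigma$ is given by boundaries $0=u_0<u_1<\dots<u_N=T$ with widths $u_i-u_{i-1}\le W$. It assigns *position* $\sigma_t=i$ to the frames $u_{i-1}<t\le u_i$. We consider $W=4LD$ and $W=\infty$. Let $\mathcal A$ be the set of alignments and $U$ the uniform distribution on $\mathcal A$.

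**Definition 3.3 (Training).** For a model $p(a\mid x)$ with prior $p(a)=\sum_x\bar b(x)p(a\mid x)$, the loss is
$$L_{\rm hybrid}=-\log\sum_{\sigma\in\mathcal A}\prod_t\rho_{y_{\sigma_t}}(x_t),\qquad \rho_a(x)=\frac{p(a\mid x)}{p(a)} .$$
Each $b_a=\rho_a\bar b$ is a distribution on $X$, and we identify the model with $b$. Put $\theta=\log\rho$. The *score* of $\sigma$ is $\sum_t\theta_{y_{\sigma_t}}(x_t)$, and the *soft alignment* $q_b(\sigma)$ is proportional to its exponential. With $\sigma\sim q_b$, define
$$J_b(a,x)=\frac{\mathbb E\,\#\{t:y_{\sigma_t}=a,\ x_t=x\}}{\mathbb ET},\qquad \Phi(b)_a(x)=\frac{J_b(a,x)}{\sum_{x'}J_b(a,x')}.$$
*Flat-start training* is the sequence $b^0_a=\bar b$, $b^{k+1}=\Phi(b^k)$.

**Remark 3.4.** The start corresponds to a uniform $p(a\mid x)$. One step computes soft alignments, fits $p(a\mid x)$ to them by cross entropy, and re-estimates the prior. This is the alternating procedure recommended by Zeyer et al. (2021). It is also the Baum–Welch algorithm for their generative loss. We work with expected counts and treat finite data in Corollary 6.2.

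**Definition 3.5 (Frame error).** With $\sigma\sim q_b$, let
$$\operatorname{err}(b)=\mathbb E\,\#\{t:y_{\sigma_t}\ne y_{\sigma^*_t}\}/\mathbb ET .$$
An error of $O(\log D/D)$ means $O(\log D)$ wrongly labeled frames per label on average.

**Definition 3.6 (Separation).** Let $R=\max_{a,x}r_a(x)$. The pair $(\pi,b^*)$ is *$\varepsilon$-separated* if, for all $a\neq a'$,
$$\mathbb E_ar_a\ge R/L,\qquad \mathbb E_ar_{a'}\le\varepsilon R,\qquad \pi_a\le\varepsilon .$$
Applying $\mathbb E_a$ to $\sum_{a'}\pi_{a'}r_{a'}=1$ shows that $R\ge1/(2\varepsilon)$.

**Example 3.7.** Noise-free one-hot features are $\varepsilon$-separated if $\max\pi\le\min(\varepsilon,L\min\pi)$.

For a noisy example, let $X=S$ have $K\ge20$ elements. Take any parameters with $1/(2K)\le\pi_a\le2/K$, $b^*_a(a)\ge1/10$, and $b^*_a(x)\le2/K$ for $x\ne a$. Then $K/40\le r_a(a)\le2K$, and $r_a(x)\le40$ for $x\neq a$. The definition holds with $L=800$ and $\varepsilon=1760/K$, although 90% of the features may be wrong.

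## 4. Counting Alignments

This section holds for both values of $W$ and does not use separation. For $m\in[D/2,2LD]$, let $g_m$ be the distribution on $\{1,\dots,W\}$ with mean $m$ and geometrically decreasing weights. Let $P^m_n$ be the distribution of a sum of $n$ independent draws from $g_m$. For every $m$, conditioning $N$ such widths on having sum $T$ gives $U$.

**Lemma 4.1.** For all $n\ge1$ and all integers $z$, we have $P^m_n(z)\le C/(D\sqrt n)$. If $z/n\in[D/2,2LD]$, then
$$P_n^m(z)\ge\frac{c}{D\sqrt n}\exp\Big(-C\frac{(z-nm)^2}{nD^2}\Big).$$

*Proof.* Since $g_m$ is decreasing, it is a mixture of uniform distributions on sets $\{1,\dots,k\}$. Its variance is therefore at least $m(m-1)/3$. It is also at most $16L^2D^2$.

The distribution $P^m_n$ is log-concave. A log-concave distribution on $\mathbb Z$ with variance $v$ has largest probability at most $v^{-1/2}$ and entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$ (Bobkov et al., 2022, Theorem 1.1 and Proposition 3.1). The first fact gives the upper bound.

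Put $m'=z/n$. By log-concavity and Jensen's inequality, $\log P^{m'}_n(z)$ is at least minus the entropy of $P_n^{m'}$. Hence $P_n^{m'}(z)\ge c/(D\sqrt n)$. Finally,
$$P_n^m(z)=P_n^{m'}(z)\,e^{-n\,\mathrm{KL}(g_{m'}\|g_m)} .$$
As a function of $m'$, the divergence has minimum $0$ at $m$ and second derivative $1/\operatorname{Var}(g_{m'})\le C/D^2$. ∎

**Definition 4.2 (Contact and cost).** An *alignment rule* $\nu$ assigns a distribution on $\mathcal A$ to each utterance. It may depend on the true durations. With $\sigma\sim\nu$, put
$$\delta_k(\nu)=\frac{\mathbb E\,\#\{t:\sigma_t=\sigma_t^*+k\}}{\mathbb ET},\qquad \hat\delta(\nu)=\max_k\delta_k(\nu),\qquad \mathcal K(\nu)=\mathbb E\,\mathrm{KL}(\nu\|U).$$
We call $\delta_0(\nu)$ the *contact* and $\mathcal K(\nu)$ the *cost*.

The next two lemmas show that contact $\delta$ costs about $\delta^2N$. We use the Gibbs variational principle: for any function $G$ on $\mathcal A$,
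$$\mathbb E_\nu G-\mathrm{KL}(\nu\|U)\le\log\mathbb E_Ue^G,\quad\text{with equality for }\nu\propto e^G. \tag{1}$$

**Lemma 4.3.** Every rule satisfies $\hat\delta(\nu)\le C\sqrt{(1+\mathcal K(\nu))/N}$.

*Proof.* We may assume $1+\mathcal K\le N$. Fix $k$ and the durations. Let $I_i$ indicate that position $i$ receives a frame of segment $i-k$, and let $V=\sum_iI_i$. At most $LDV$ frames have offset $k$.

First let the widths be independent with distribution $g_{T/N}$. Given the $i$-th width $w$, the event $I_i=1$ confines $u_{i-1}$ to at most $w+LD$ values. By Lemma 4.1, its probability given the first $i'<i$ widths is at most $C/\sqrt{i-i'}$. Take any $n\le N$ consecutive indices and condition on the earlier widths. Expanding the product gives
$$\mathbb E\prod_i(1+\alpha I_i)\le\sum_{j\ge0}(C\alpha\sqrt n)^j\le2\qquad\text{for }\alpha=c/\sqrt n .$$
Over all indices, the expectation is thus at most $2^{2N/n}$.

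Under $U$, the first $\lfloor N/2\rfloor$ widths have density at most $C$ with respect to independent widths, by Lemma 4.1. The same holds for the last $\lfloor N/2\rfloor$ widths, read backwards from $T$. At most one index remains. Cauchy–Schwarz gives $\log\mathbb E_U(1+\alpha)^{V/2}\le CN/n$.

By (1), $\mathbb E_\nu V\le C\sqrt n\,(\mathrm{KL}(\nu\|U)+N/n)$. Average over utterances and take $n=\lceil N/(1+\mathcal K)\rceil$. ∎

**Lemma 4.4.** For every integer $1\le B\le N$ there is a rule $\nu_B$, depending only on the durations, with $\mathcal K(\nu_B)\le CB$ and $\delta_0(\nu_B)\ge c\sqrt{B/N}$. Also $\delta_0(U)\ge c/\sqrt N$.

*Proof.* Write $P_n=P_n^{m}$ with $m=\mathbb Ed_1$. Put $n=\lfloor N/B\rfloor$ and $Q=\lfloor D\sqrt n/4\rfloor$. Split the positions into $B$ blocks of lengths $n_k\in\{n,n+1\}$. At each interior block end $j$, draw $u_j-\tau_j$ independently and uniformly from $\{0,\dots,Q\}$. Then fill each block with a uniform alignment.

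If block $k$ receives $z_k$ frames, then $z_k/n_k\in[D/2,2LD]$ and $\mathbb E(z_k-n_km)^2\le CnD^2$. The density with respect to $U$ is
$$(Q+1)^{-(B-1)}\,P_N(T)\Big/\prod_kP_{n_k}(z_k).$$
Insert the bounds of Lemma 4.1, using $N\ge n$. The powers of $D\sqrt n$ cancel, and the expected logarithm is at most $CB$.

Suppose $n\ge8$. Each block contains at least $n/4$ positions $i$ with $i'\ge n/4$ positions of the block before them and $i''\ge n/4$ after them. Let $u_-,u_+$ be the block's end boundaries. Take $u\in[\tau_{i-1},\tau_{i-1}+D/4]$ and $u'\in[\tau_i,\tau_i+D/4]$. The conditional probability of $(u_{i-1},u_i)=(u,u')$ is
$$\frac{P_{i'}(u-u_-)\,P_1(u'-u)\,P_{i''}(u_+-u')}{P_{n_k}(z_k)}\ge\frac{c\,e^{-CY}}{D^2\sqrt n}.$$
Here $Y$ is the sum of the squared deviations from their means of the two true partial sums before and after $i$, divided by $nD^2$. Lemma 4.1 applies because $u-u_-$ and $u_+-u'$ differ from these sums by at most $Q\le Dn/8$.

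We have $\mathbb EY\le C$, so $\mathbb Ee^{-CY}\ge c$. Summing over $u,u'$, position $i$ receives at least $3D/4$ frames of its own segment with probability at least $c/\sqrt n$. This proves the contact bound.

If $n<8$, use the construction with $N$ blocks instead. Its contact is at least $3/4$ and its cost is at most $CN\le8CB$.

For $N\ge8$ we have $\nu_1=U$. For $N<8$, the rule $\nu_N$ is uniform on at least $(D/4)^{N-1}$ of at most $(8LD)^{N-1}$ alignments, so $U\ge c\nu_N$. This proves the last claim. ∎

Next we relate contact to score. Given the durations, a frame $t$ and the position $i=\sigma^*_t+k$ satisfy
$$\mathbb P(y_i=a,\ x_t=x)=\pi_a\bar b(x)\cdot\begin{cases}r_a(x),&k=0,\\ \psi_k(a,x),&k\ne0,\end{cases}\tag{2}$$
where $1/L\le\psi_k\le L$ and $|\psi_k-1|\le L(1-1/L)^{|k|-1}$. Indeed, the reversed chain obeys the same transition bounds, and each step in either direction contracts total variation by a factor $1-1/L$.

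For a model with finite $\theta$, let $F(\nu)$ be the expected score under $\nu$, divided by $\mathbb ET$. Put
$$h_0=\sum_a\pi_a\bar{\mathbb E}\theta_a,\qquad h=\sum_a\pi_a\mathbb E_a\theta_a-h_0,\qquad \mu=\max_a\bar{\mathbb E}|\theta_a| .$$

**Corollary 4.5.** There is $C_1=C_1(L)$ with the following property. Suppose that $hD\sqrt N\ge C_1$, and that either $h\ge C_1\mu$ or the transcript is i.i.d. Then
$$F(q_b)\ge h_0+c\,h\min(hD,1),\qquad \mathcal K(q_b)\le LDN\,(F(q_b)-h_0).$$

*Proof.* If $\nu$ depends only on the durations, (2) gives $F(\nu)=h_0+h\delta_0(\nu)+O(\mu\hat\delta(\nu))$. The last term is absent in the i.i.d. case. By Lemmas 4.3 and 4.4, both $U$ and $\nu_B$ have $\hat\delta\le C\delta_0$. For large $C_1$ it follows that $F(U)\ge h_0$ and $F(\nu_B)\ge h_0+ch\sqrt{B/N}$.

By (1), $q_b$ maximizes $F(\nu)-\mathcal K(\nu)/\mathbb ET$. Comparison with $U$ gives the second claim. Comparison with $\nu_B$ gives
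$$F(q_b)\ge h_0+ch\sqrt{B/N}-CB/(ND).$$
Take $B=\lfloor N\min(1,chD/2C)^2\rfloor$, which is at least $1$ for large $C_1$. ∎

## 5. Convergence to the True Alignment

Assume that $(\pi,b^*)$ is $\varepsilon$-separated. In this section, "large $D$" means large in terms of $L$, $\pi$ and $b^*$, never of $N$. We first show that one update of a weak model is described, in every entry, by its contact.

**Lemma 5.1.** Let $\kappa=D\|\theta\|_\infty<\infty$, and suppose that $W=4LD$ or $\kappa=0$. Put $\delta'=\delta_0(q_b)$ and $\hat\delta'=\hat\delta(q_b)$. Then
$$J_b(a,x)=e^{O(\kappa+\hat\delta')}\,\pi_a\bar b(x)\,\big(1-\delta'+\delta'r_a(x)\big).$$

*Proof.* Fix the durations, a frame $t$ and a position $i$. Put $j=\sigma_t^*$ and $f=q_b(\sigma_t=i)$. Changing one label together with the features of its segment changes every score by at most $10L\kappa$. It therefore changes $f$ by a factor $e^{O(\kappa)}$. Hence $G(y)=\mathbb E[f\mid y]$ changes by such a factor when one label changes, and $\mathbb E[f\mid y,x_t]=e^{O(\kappa)}G(y)$. We claim that
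$$\mathbb E[f\mid y_i,y_j]=e^{O(\kappa)}\,\mathbb Ef. \tag{3}$$

It suffices to compare two conditionings that differ in one label, say $y_i$. Draw $y$ under the first conditioning, and build $y'$ under the second by moving outwards from $i$ in both directions.

At each step, the ratio of the two conditional transition probabilities is at least $L^{-4}$. One factor $L^{-2}$ comes from the transition and one from conditioning on $y_j$. So we can copy the next label of $y$ when an independent coin of probability $L^{-4}$ succeeds, and use the residual distribution otherwise. After the first copy, or on reaching $j$, we copy all remaining labels in that direction.

Given $y$, the expected number of differences is at most $1+2L^4$. Jensen's inequality gives $\mathbb EG(y')\ge e^{-C\kappa}\mathbb EG(y)$. Exchanging the two conditionings proves (3).

Thus $\mathbb E[f\,1\{y_i=a,x_t=x\}]=e^{O(\kappa)}\,\mathbb Ef\cdot\mathbb P(y_i=a,x_t=x)$. Sum over $i$ and $t$, average over the durations, and use (2):
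$$J_b(a,x)=e^{O(\kappa)}\pi_a\bar b(x)\Big(\delta'r_a(x)+\sum_{k\ne0}\delta_k(q_b)\psi_k(a,x)\Big).$$
The last sum equals $(1-\delta')\bar\psi$ for some $\bar\psi\in[1/L,L]$. If $\delta'\le1/2$, then $|\bar\psi-1|\le C\hat\delta'$. Otherwise $\hat\delta'>1/2$. In both cases $|\log\bar\psi|\le C\hat\delta'$. ∎

**Definition 5.2 (Level and margin).** Let $A\ge1$, $\delta\in(0,1]$ and $\varphi_a=1-\delta+\delta r_a$. A model has *level* $\delta$, written $b\in\mathcal C_A(\delta)$, if
$$e^{-A\delta}\varphi_a\le\rho_a\le e^{A\delta}\varphi_a\quad\text{for all }a .$$
We then put $\beta=R\delta$. A model has *margin* $\gamma>0$ if each $b_a$ is positive on the support of $b_a^*$ and, for some $\lambda\in(0,1]$,
$$\mathbb E_a(b_{a'}/b_a)^\lambda\le e^{-\gamma}\quad\text{for all }a\ne a' .$$
Finally, put $\eta=1/(512L^2)$, and let $\mathcal G$ be the set of models with $b_a\ge(1-16\eta)b_a^*$ for all $a$.

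Note that $\delta\le2\varepsilon\beta$ and $\bar{\mathbb E}|\varphi_a-1|\le2\delta$. If $b\in\mathcal C_A(\delta)$, $\beta\le1$ and $R\ge A+2$, it follows that
$$\|\theta\|_\infty\le2\beta,\qquad \bar{\mathbb E}|\theta_a|+\bar{\mathbb E}|\rho_a-1|\le CA\varepsilon\beta. \tag{4}$$

**Lemma 5.3.** Let $\varepsilon$ be small in terms of $L$ and $A$.

(a) If $b\in\mathcal C_A(\delta)$ and $\beta\le1$, then $b$ has margin $\beta/(4L)$ with $\lambda=1$.

(b) If $b\in\mathcal C_A(\delta)$ and $\beta\ge1$, then $b$ has margin $1/(16L)$ with $\lambda\ge1/(32L(A+1))$.

(c) Every $b\in\mathcal G$ has margin $1/(64L^2)$.

*Proof.* Let $\Lambda\ge1$ be a constant depending on $L$ and $A$, chosen below.

Suppose first that $\beta\le\Lambda$. For small $\varepsilon$ we have $v=\delta/(1-\delta)\in[\delta,2\delta]$, and
$$\mathbb E_a\frac{\varphi_{a'}}{\varphi_a}\le1+v\,\mathbb E_ar_{a'}-\frac{v\,\mathbb E_ar_a}{1+vR}\le1+2\varepsilon\beta-\frac{\beta}{L(1+\beta)} .$$
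Passing from $\varphi$ to $\rho$ costs a factor at most $e^{4A\varepsilon\beta}$. For small $\varepsilon$, the margin is thus at least $\beta/(2L(1+\beta))$. This proves (a), and (b) for $\beta\le\Lambda$.

Now let $\beta>\Lambda$ and $p=1/(4L)$. Under $b^*_a$, the event $r_a\ge R/(2L)$ has probability at least $2p$. The event $r_{a'}>4L\varepsilon R$ has probability at most $p$. So $Z=\varphi_{a'}/\varphi_a$ is at most $\xi=2L/\Lambda+8L^2\varepsilon$ with probability at least $p$. Also $\mathbb E_aZ\le1+\mathbb E_a(r_{a'}/r_a)\le2$. Since $Z^\lambda\le1+\lambda Z$,
$$\mathbb E_a(b_{a'}/b_a)^\lambda\le e^{2A\lambda}\,(\xi^\lambda+1-p+2\lambda).$$
Take $\lambda=p/(8(A+1))$, and then $\Lambda$ large and $\varepsilon$ small enough that $\xi^\lambda\le p/4$. The right side is at most $e^{-p/4}$, which proves (b).

For (c), the event $r_a\ge R/(2L)$ has probability at most $2L\varepsilon+16\eta\le p$ under $b_{a'}$. Hence $b_{a'}$ and $b_a^*$ are at total variation distance at least $p$, and $\sum_x\sqrt{b_{a'}b_a^*}\le\sqrt{1-p^2}$. As $16\eta=p^2/2$,
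$$\mathbb E_a\sqrt{b_{a'}/b_a}\le\sqrt{(1-p^2)/(1-p^2/2)}\le e^{-p^2/4}. \qquad ∎$$

**Lemma 5.4.** If $b$ has margin $\gamma$, then
$$\tfrac12\sum_{a,x}|J_b(a,x)-\pi_ab_a^*(x)|\le\operatorname{err}(b)\le\frac{C\log D}{\gamma D}.$$
The upper bound also holds for the frame error of Viterbi alignments. Separation is not needed.

*Proof.* The first inequality holds because the true alignment has counts $\pi_ab_a^*(x)$.

Fix the transcript and durations. Let $Z_\sigma$ be the weight of $\sigma$ divided by the weight of $\sigma^*$. If $\sigma$ mislabels at least $n$ frames, independence of the features gives $\mathbb EZ_\sigma^\lambda\le e^{-\gamma n}$. Both $q_b(\sigma)$ and the indicator that $\sigma$ has maximal weight are at most $Z_\sigma^\lambda$. So at least $n$ frames are mislabeled with probability at most $|\mathcal A|e^{-\gamma n}$. The expected number is therefore at most $(1+\log|\mathcal A|)/\gamma$, and $|\mathcal A|\le(eLD)^N$. ∎

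Lemma 5.4 controls an average over all labels. When $\beta D$ is only a large constant, this says nothing about one particular label, which may be rare. The next lemma supplies the missing local bound.

**Lemma 5.5.** There is $C_0=C_0(L)$ such that the following holds for every $A$, for $\varepsilon$ small in terms of $L$ and $A$, and for large $D$. If $b\in\mathcal C_A(\delta)$ and $C_0/D\le\beta\le1$, then for all $a$,
$$\Phi(b)_a\ge(1-8\eta)b_a^*,\qquad \sum_xJ_b(a,x)\ge\pi_a/2 .$$

*Proof.* Fix a position $i$. All probabilities are conditional on the durations and on $y_i=a$. Put $\omega=\lfloor\eta D\rfloor\ge\eta D/2$ and $s=\lceil1/\beta\rceil$. For $C_0\ge4/\eta$ we have $s\le\omega$.

Call boundary $j$ *late* if $u_j\ge\tau_j+\omega$. For an interval $I=\{j_0,\dots,j_1\}$ of $\ell$ interior boundaries, let $E_I$ be the event that $I$ is a maximal interval of late boundaries. On $E_I$, the tuple $(u_j)_{j\in I}$ is increasing and late, and $u_{j_1}<\tau_{j_1+1}+\omega$. Call such tuples *admissible*. There are at most $\binom{\ell LD}{\ell}\le(eLD)^\ell$ of them.

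*Step 1: comparison with nearly correct boundaries.* The score of $\sigma$ minus that of $\sigma^*$ equals $\sum_jH_j(u_j)$, where $H_j(\tau_j)=0$ and
$$H_j(t)-H_j(t-1)=\theta_{y_j}(x_t)-\theta_{y_{j+1}}(x_t).$$
On $E_I$, replace each $u_j$ with $j\in I$ by any value in $[\tau_j,\tau_j+s)$. The result is again an alignment. The order is preserved, the width of position $j_0$ shrinks, and the other affected widths are at most $LD+\omega\le W$. By (4), $|H_j|\le4$ at the new values. Summing over the boundaries outside $I$ gives
$$q_b(E_I)\le(e^4\beta)^\ell\sum_{\text{admissible}}\exp\sum_{j\in I}H_j(u_j). \tag{5}$$
For an admissible tuple, put $\sigma_t=\min\{j\in I:t\le u_j\}$. Telescoping gives
$$\exp\sum_{j\in I}H_j(u_j)=\prod_{\tau_{j_0}<t\le u_{j_1}}\frac{\rho_{y_{\sigma_t}}(x_t)}{\rho_{y_{\min(\sigma_t^*,\,j_1+1)}}(x_t)} . \tag{6}$$

*Step 2: repeated labels.* Call $j\in I$ a *coincidence* of the tuple if some frame $t\le u_j$ of segment $j+1$ has $y_{\sigma_t}=y_{j+1}$. Put $\zeta=1/(64L)$. Call the transcript *regular* for $I$ if no admissible tuple has more than $\zeta\ell$ coincidences.

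If it is not regular, there are a set $I'\subseteq I$ with $|I'|>\zeta\ell$ and a nondecreasing map $\chi:I'\to I$ with $\chi(j)\le j$ and $y_{\chi(j)}=y_{j+1}$. There are at most $8^\ell$ pairs $(I',\chi)$. The edges $\{\chi(j),j+1\}$ form a forest, since each vertex has at most one smaller neighbor.

Given any other labels, a label takes a specified value with probability at most $L^3\varepsilon$. Root the trees, using $i$ as a root if it occurs, and reveal the labels from the roots outwards. This shows that the transcript is not regular with probability at most $(8(L^3\varepsilon)^\zeta)^\ell$.

*Step 3: regular transcripts.* Fix a regular transcript and an admissible tuple, and average (6) over the features. Let $n$ be the number of mislabeled frames in (6) with $t\le\tau_{j_1+1}$. By Lemma 5.3(a), each contributes a factor at most $e^{-\beta/(4L)}$. The other frames with $t\le\tau_{j_1+1}$ contribute $1$. Every $j\in I$ that is not a coincidence gives at least $\omega$ mislabeled frames in segment $j+1$. Hence $n\ge\ell\omega/2$.

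If $u_{j_1}>\tau_{j_1+1}$, the remaining frames contribute at most $e^{4\beta\omega}$. In this case there are two possibilities. If $j_1$ is not a coincidence, then $n\ge D$. If it is one, then $\ell\ge64L$. Either way $n\ge32L\omega$, so $4\beta\omega\le\beta n/(8L)$.

The mean of (6) is therefore at most $e^{-\beta\omega\ell/(16L)}$. With (5) and Step 2,
$$\mathbb P(E_I)\le\big(8(L^3\varepsilon)^\zeta\big)^\ell+\big(e^5L\beta D\,e^{-\eta\beta D/(32L)}\big)^\ell .$$
Choose $\xi>0$ with $\sum_{\ell\ge1}2L\ell^2\xi^\ell\le\eta/4$. For $C_0$ large and $\varepsilon$ small, $\mathbb P(E_I)\le2\xi^\ell$.

*Step 4: the counts of label $a$.* A boundary $j$ lies in at most $\ell$ intervals of length $\ell$, and $u_j-\tau_j\le\ell LD+\omega$ on $E_I$. So it is late with probability at most $\eta/4$, and $\mathbb E(u_j-\tau_j)^+\le2\eta D$. Time reversal gives the same bounds for early boundaries.

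Position $i$ thus has expected width at most $(1+4\eta)d_i$. With probability at least $1-\eta$, it contains the middle $d_i-2\omega$ frames of its segment. The number of these frames with feature $x$ is binomial, with standard deviation at most $\sqrt{LD}$. Summing over $i$ and averaging over the durations,
$$J_b(a,x)\ge\pi_a\Big((1-3\eta)b_a^*(x)-\sqrt{L/D}\Big),\qquad\sum_xJ_b(a,x)\le(1+4\eta)\pi_a .$$
Both claims follow for large $D$. ∎

It remains to show that training reaches $\beta D\ge C_0$ without $A$ growing along the way.

**Lemma 5.6.** There is $A=A(L)\ge2$ such that the following holds for $\varepsilon$ small in terms of $L$ and for large $D$.

(a) $b^1\in\mathcal C_{A-1}(\delta^{(1)})$, where $c/\sqrt N\le\delta^{(1)}\le C/\sqrt N$.

(b) Let $W=4LD$ and $b\in\mathcal C_A(\delta)$, with $\delta\ge\delta^{(1)}$ and $\beta D\le C_0$. Then $\delta'=\delta_0(q_b)$ satisfies
$$cRD\delta\le\delta'\le CRD\delta,\qquad\Phi(b)\in\mathcal C_{A-1}(\delta').$$

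*Proof.* We leave $A$ free and take $A\varepsilon$ small in terms of $L$. The constants $c,C$ below do not depend on $A$.

For (a), we have $q_{b^0}=U$ and $\kappa=0$. Put $\delta^{(1)}=\delta_0(U)$. Lemmas 4.3, 4.4 and 5.1 give the stated bounds and $b^1\in\mathcal C_C(\delta^{(1)})$.

For (b), (4) gives $\|\theta\|_\infty\le2\beta\le1$ for large $D$. Since $\bar{\mathbb E}\rho_a=1$ and $\rho-1-\theta^2\le\theta\le\rho-1$, we have $-4\beta^2\le h_0\le0$. From $\log\varphi_a\ge\delta r_a/2-2\delta$ we get
$$h\ge\beta/(2L)-(A+2)\delta\ge\beta/(4L).$$
By (4), $h\ge C_1\mu$. Also $hD\sqrt N\ge cD\ge C_1$. Corollary 4.5 and $\beta D\le C_0$ therefore give, for large $D$,
$$F(q_b)\ge c\beta^2D. \tag{7}$$

For an upper bound, insert Lemma 5.1 into
$$F(q_b)=\sum_{a,x}J_b(a,x)\theta_a(x)\le\sum_{a,x}J_b(a,x)(\rho_a(x)-1).$$
The error factor in that lemma is $1+O(\beta D+\hat\delta')$, and it is bounded by $C$. In the part multiplied by $1-\delta'$, the main term vanishes because $\bar{\mathbb E}(\rho_a-1)=0$, and (4) bounds the remainder. The part multiplied by $\delta'r_a$ is at most $C\beta\delta'$. Hence
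$$F(q_b)\le CA\varepsilon\beta\,(\beta D+\hat\delta')+C\beta\delta'. \tag{8}$$

By (8) and Corollary 4.5, $\mathcal K(q_b)/N\le C\beta D(\beta D+\hat\delta')$. Since $1/\sqrt N\le C\beta D$, Lemma 4.3 yields $\hat\delta'^2\le C\beta D(\beta D+\hat\delta')$. Thus
$$\delta'\le\hat\delta'\le C\beta D .$$
The first term of (8) is now at most $CA\varepsilon\beta^2D$, which is less than half the bound in (7). It follows that $\delta'\ge c\beta D$.

Finally, $\kappa+\hat\delta'\le C\beta D\le C\delta'$, so Lemma 5.1 gives $\Phi(b)\in\mathcal C_C(\delta')$. This constant and the one in (a) do not depend on $A$. Choose $A-1$ larger than both, and then choose $\varepsilon$. ∎

**Theorem 5.7 (Convergence from the flat start).** For every $L\ge2$ there are $\varepsilon>0$ and $C$ with the following property. For every $\varepsilon$-separated $(\pi,b^*)$ there is $D_0$ such that, for all $D\ge D_0$, all $N\ge1$, and all transcript and duration distributions as in Preliminaries 3.1, flat-start training with $W=4LD$ satisfies
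$$\operatorname{err}(b^k)\le\frac{C\log D}{D},\qquad \|b^{k+1}_a-b_a^*\|_1\le\frac{C\log D}{\pi_aD}\qquad\text{for all } k\ge\frac{\log N}{2\log D}+2 .$$
If $N\le D^2$, these bounds hold for all $k\ge2$, and also for $W=\infty$.

*Proof.* Let $\delta^{(k)}$ be the levels given by Lemma 5.6, and put $\beta_k=R\delta^{(k)}$. Recall that $R\ge1/(2\varepsilon)$. For small $\varepsilon$, that lemma gives $\beta_1\ge C_0/\sqrt N$, and $\beta_{k+1}\ge D\beta_k$ as long as $\beta_kD<C_0$. The first index $k_*$ with $\beta_{k_*}D\ge C_0$ therefore satisfies
$$k_*\le\max\big(1,\lceil\log N/(2\log D)\rceil\big).$$

If $\beta_{k_*}\le1$, Lemma 5.5 gives $b_a^{k_*+1}\ge(1-8\eta)b_a^*$ for all $a$. If $\beta_{k_*}>1$, Lemmas 5.3(b) and 5.4 give the same for large $D$. In both cases $b^{k_*+1}\in\mathcal G$.

For any $b\in\mathcal G$, Lemmas 5.3(c) and 5.4 give $\operatorname{err}(b)\le C\log D/D$ and $\|\Phi(b)_a-b_a^*\|_1\le4\operatorname{err}(b)/\pi_a$. For large $D$ this implies $\Phi(b)_a\ge(1-8\eta)b_a^*$. So all later iterates stay in $\mathcal G$.

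If $N\le D^2$, then $k_*=1$. Lemma 5.6(b), the only step that needs finite $W$, is then not used. ∎

**Remark 5.8.** The label prior enters through the identity $\bar{\mathbb E}\rho_a=1$. To first order, no label gains score by covering frames unrelated to it. Without the prior, the scores would be $\theta_a(x)+\log p(a)$. For unequal label frequencies, the second term varies between labels by an amount that does not shrink with $N$. The useful term after the first iteration is only $O(R/\sqrt N)$.

## 6. Role of the Length $N$

Long transcripts delay convergence by an amount that Theorem 5.7 captures to leading order.

**Theorem 6.1.** In the setting of Theorem 5.7 with $W=4LD$, and for $\varepsilon$ small enough, there is $C_2=C_2(L)$ such that
$$\operatorname{err}(b^k)\ge\tfrac12\qquad\text{whenever }k+1\le\frac{\log N}{2\log(C_2RD)} .$$
As $D\to\infty$, the number of iterations needed is therefore $(1+o(1))\frac{\log N}{2\log D}+O(1)$, uniformly in $N$.

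*Proof.* Lemma 5.6 gives $\delta^{(j)}\le(CRD)^j/\sqrt N$ by induction, as long as its hypotheses hold. For large $C_2$ they hold up to step $k$. Moreover, $b^k$ has $\kappa\le1$, and its contact $\delta^{(k+1)}$ is at most $1/4$.

For $i\ne j$ we have $\mathbb P(y_i=y_j)\le L\varepsilon$. By (3), the fraction of frames with the wrong position but the right label is thus at most $C\varepsilon$. Hence $\operatorname{err}(b^k)\ge3/4-C\varepsilon\ge1/2$. ∎

**Corollary 6.2 (Finite data).** Suppose that each iteration replaces $J_b$ by the counts on $M$ fresh utterances. There is $C_*=C_*(L,\pi,b^*)$ such that, if $M\ge C_*N\log(2k/\alpha)$, the bound of Theorem 5.7 on $\operatorname{err}(b^k)$ holds with probability at least $1-\alpha$.

*Proof.* Each count of one utterance, divided by $\mathbb ET$, lies in $[0,L]$. By Lemmas 5.1, 5.4 and 5.5, every step in the proof of Theorem 5.7 has $\sum_xJ_b(a,x)\ge c\pi_a$. Fix a small $c_*=c_*(L,\pi,b^*)$. For large $C_*$, Hoeffding's inequality shows that such a step returns $\Phi(b)$ up to an entrywise error $c_*/\sqrt N$, except with probability $\alpha/k$.

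Each kind of step tolerates this error.

- Suppose $\Phi(b)\in\mathcal C_{A-1}(\delta')$ with $\delta'\le1/2$. Its entries are at least $e^{-A}\bar b(x)/2$, and $\delta'\ge c/\sqrt N$. The perturbed model lies in $\mathcal C_A(\delta')$.
- Suppose instead that $\delta'>1/2$. Then Lemma 5.3(b) applies and $\Phi(b)_a\ge e^{-A}b_a^*/2$. By uniform continuity, the perturbed model has margin $1/(32L)$, which suffices for Lemma 5.4.
- Suppose $\Phi(b)_a\ge(1-8\eta)b_a^*$ for all $a$. The perturbed model lies in $\mathcal G$.

So the proof of Theorem 5.7 goes through. ∎

## 7. Gradient Flow for a Softmax Layer

We return to the network studied by Zeyer et al. (2021), a single softmax layer on one-hot features. For symmetric data, the counting results alone give convergence. Constants in this section may also depend on $K$ and $m^*$.

**Theorem 7.1.** Let $X=S$ have $K\ge2$ elements, and let the transcript be i.i.d. uniform. Let $b^*_a(a)=m^*\in(1/K,1]$, with the remaining mass spread evenly. Let $W=\infty$. There is $D_0$ such that the following holds for all $D\ge D_0$ and all $N$.

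(a) Flat-start training has $\operatorname{err}(b^k)\le C\log D/D$ for all $k\ge C(1+\log N/\log D)$.

(b) Let $p(\cdot\mid x)$ be the softmax of row $x$ of a matrix $\Theta$. Gradient flow on $\mathbb EL_{\rm hybrid}$ from $\Theta=0$ has frame error at most $C\log D/D$ at all sufficiently large times.

*Proof.* Both procedures commute with simultaneous permutations of labels and features. So the prior stays uniform, and the model is described by $m=b_a(a)$ or by the logit gap $v=\log\frac{m(K-1)}{1-m}$.

Put $m'=\sum_aJ_b(a,a)$. One Baum–Welch step maps $m$ to $m'$. The derivative of $\mathbb EL_{\rm hybrid}$ in $v$ is $(m-m')\,\mathbb ET$. Under gradient flow, $\dot v$ is thus a fixed positive multiple of $m'-m$.

Here $h=v(m^*-1/K)$ and $F(q_b)-h_0=v(m'-1/K)$. The function $m'$ is nondecreasing in $v$, since its derivative is an expected variance. At $v=0$, Lemma 4.4 gives $m'-1/K=\delta_0(U)(m^*-1/K)\ge c/\sqrt N$. Use this bound when $hD\sqrt N<C_1$, and Corollary 4.5 otherwise. For all $v\ge0$ we obtain
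$$m'-1/K\ge c_1\min\big(1,\ vD+N^{-1/2}\big), \tag{9}$$
where we may take $c_1\le m^*-1/K$.

Since $m-1/K\le v/4$, (9) shows for large $D$ that $m'>m$ whenever $0\le m-1/K\le c_1/2$. Gradient flow leaves this interval in finite time and does not return. For Baum–Welch, the first step gives $m-1/K\ge c_1/\sqrt N$. Each further step leaves the interval or multiplies $m-1/K$ by at least $c_1D$.

Now suppose $m-1/K\ge c_1/2$, so that $v\ge2c_1$. Take $\lambda=z/v$ for a small constant $z\le2c_1$. Then
$$\mathbb E_a(b_{a'}/b_a)^\lambda=1-m^*(1-e^{-z})+\frac{1-m^*}{K-1}(e^z-1)\le e^{-c},$$
because $m^*>(1-m^*)/(K-1)$. The value $v=\infty$ can occur only if $m^*=1$, and then the ratio is $0$ for any $\lambda>0$.

Lemma 5.4 gives $|m'-m^*|\le\operatorname{err}(b)\le C\log D/D$. For large $D$ this implies $m'-1/K\ge c_1/2$, so Baum–Welch also stays in this range. ∎

## 8. Conclusions

Under the stated assumptions, full-sum training with a label prior needs no initial alignment, however long the transcripts are. The uniform model places a fraction of order $N^{-1/2}$ of the frames at their true position. The prior cancels the first-order effect of all other frames. Each iteration then multiplies the correct fraction until the boundaries lock onto the true ones, which takes about $\log N/(2\log D)$ iterations.

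We have not removed the maximum duration for asymmetric data with $N>D^2$. Label-dependent durations, a learned blank label and models with wider context also remain open.
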